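# On sharp convergence conditions for parallel multisplitting block iterative methods with generalized H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel multisplitting block methods, including their AOR and extrapolated versions, for matrices that have Hermitian positive definite diagonal blocks and are diagonally dominant in the Loewner order with a factor $\theta<1$. Zhang, Luo and Xu stated that Hermitian blocks and row dominance suffice for convergence. This fails already for blocks of order two, and we replace it by sharp results. Under their hypotheses the unrelaxed method converges if $\theta\sqrt\sigma<1$, where $\sigma$ depends only on the diagonal blocks, and the constant is optimal. Under combined row and column dominance, we give a necessary and sufficient condition for a method with $r$ splittings and averaged relaxation parameters in $(0,2)$ to converge for all matrices of a given pattern and factor, whatever the block size. In this class the worst-case threshold for $\theta$ of the unrelaxed method is exactly $\sqrt3/2$ for scalar weights and $r\ge3$. For arbitrary weights it is found exactly for $r\le4$ and is asymptotic to $(4/r)^{1/4}$. For the block tridiagonal model matrices of the Euler equations, we prove convergence after a sufficiently large diagonal shift and give a divergent example without the shift.

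## 1. Introduction

Our subject is the iterative solution of
$$Ax=b,\tag{1.1}$$
where $A=[A_{ij}]\in\mathbb C^{km\times km}$ has blocks of order $k$ and every $A_{ii}$ is Hermitian positive definite. Upwind discretizations of the Euler equations lead to such systems.

Elsner and Mehrmann [3] and Nabben [6] introduced generalized $M$- and $H$-matrices for this purpose and studied iterations based on one splitting. Multisplittings are due to O'Leary and White [8]. Their convergence for ordinary $M$- and $H$-matrices is classical [4, 7], and there are block versions in which dominance is measured by norms of blocks; see [10] and its references.

Zhang, Luo and Xu [11, Theorems 3.3 and 3.5] stated that multisplitting block methods converge for every generalized $H$-matrix. Example 5.1 shows that this is false, as is the single-splitting result in the form quoted in [11, Lemma 3.2]. An improvement of their theorem must therefore determine how much dominance is really needed.

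We first describe the methods. A *scheme* with $r$ splittings consists of

- a nonempty pattern $\mathcal P\subset\{(i,j):i\ne j\}$, outside which the off-diagonal blocks of $A$ vanish;
- numbers $c_s^{ij}\in[0,1]$ and $\omega_s>0$, for $(i,j)\in\mathcal P$ and $s=1,\dots,r$;
- weights $E_s=\operatorname{diag}(e_s^1I_k,\dots,e_s^mI_k)\ge0$ with $\sum_sE_s=I$.

Let $M_s$ have diagonal blocks $A_{ii}$ and off-diagonal blocks $c_s^{ij}A_{ij}$, and put $N_s=M_s-A$. The method and its iteration matrix are
$$x^{(n+1)}=x^{(n)}+\sum_{s=1}^r\omega_sE_sM_s^{-1}(b-Ax^{(n)}),\qquad \mathcal L=I-\sum_{s=1}^r\omega_sE_sM_s^{-1}A.\tag{1.2}$$
The method *converges* if $\rho(\mathcal L)<1$. The weights are *scalar* if $E_s=e_sI$ for all $s$.

A scheme is *basic* if all $c_s^{ij}\in\{0,1\}$ and all $\omega_s=1$. Then $\mathcal L=\sum_sE_sM_s^{-1}N_s$, which is the method of [11, Theorem 3.3]. The parallel block generalized AOR method with $0\le\gamma_s\le1$ corresponds to $c_s^{ij}\in\{1,\gamma_s,0\}$. Extrapolation by $\tau$ replaces $\omega_s$ by $\tau\omega_s$.

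Section 2 fixes the notation. Section 3 gives the sharp bound for generalized $H$-matrices (Theorem 3.5). It then treats combined row and column dominance, where the off-diagonal blocks need not be Hermitian, and gives an exact criterion (Theorem 3.6) and thresholds independent of $k$ and $m$ (Theorems 3.7 and 3.8). Section 4 concerns the Euler model matrices. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

Inequalities between Hermitian matrices refer to the Loewner order, and $\|\cdot\|$ is the Euclidean or spectral norm. The coordinate vectors of $\mathbb C^r$ are $\delta_s$, and we put $\mathbf 1=\sum_s\delta_s$ and $\Delta_s=\delta_s\delta_s^T$. For a square matrix $Z$ let $|Z|=(Z^HZ)^{1/2}$. The singular value decomposition gives
$$Z=|Z^H|^{1/2}\,U\,|Z|^{1/2}\quad\text{with $U$ unitary}.\tag{2.1}$$

**Definition 2.1.** For $\theta>0$ we write $A\in\mathcal R(\theta)$ if all blocks are Hermitian and there are $u_i>0$ with
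$$\sum_{j\ne i}u_j|A_{ij}|\le\theta u_iA_{ii}\qquad\text{for all }i.$$

The *generalized $H$-matrices* of [6, 11] are exactly the members of the classes $\mathcal R(\theta)$ with $\theta<1$. Those with $A_{ij}\le0$ for all $i\neq j$ are the *generalized $M$-matrices*. We also put
$$\sigma(A)=\inf_{K>0}\ \max_i\frac{\operatorname{tr}(K^{-1}A_{ii})}{\lambda_{\min}(K^{-1}A_{ii})}.$$
Thus $\sigma(A)\ge k$, with equality if the diagonal blocks are multiples of one matrix.

**Definition 2.2.** For $\theta>0$ we write $A\in\mathcal B(\theta)$ if there are $u_i,v_i>0$ with
$$\sum_{j\ne i}\Big(\frac{u_j}{u_i}|A_{ij}^H|+\frac{v_j}{v_i}|A_{ji}|\Big)\le2\theta A_{ii}\qquad\text{for all }i.\tag{2.2}$$

Here the off-diagonal blocks are arbitrary. If $A,A^H\in\mathcal R(\theta)$, then $A\in\mathcal B(\theta)$. For Hermitian blocks, the case $u=v$, $\theta<1$ corresponds to the Hermitian part of the block comparison matrix being a generalized $M$-matrix.

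**Definition 2.3.** For a family $G=(G_{ij})_{(i,j)\in\mathcal P}$ of $r\times r$ matrices, let
$$\kappa(G)=\inf_{H_1,\dots,H_m>0}\ \max_{(i,j)\in\mathcal P}\big\|H_i^{1/2}G_{ij}H_j^{-1/2}\big\|.$$

For $t>0$, the condition $\kappa(G)<t$ means that the linear matrix inequalities $H_i>0$, $G_{ij}^HH_iG_{ij}<t^2H_j$ are solvable.

Given a scheme, define the averaged relaxation parameters and the probability vectors
$$\hat\omega_j=\sum_s\omega_se_s^j,\qquad w_j=\hat\omega_j^{-1}(\omega_1e_1^j,\dots,\omega_re_r^j)^T.$$
Call $\lambda\in\mathbb C$ *admissible* if $\lambda\ne1-\hat\omega_j$ for all $j$. For such $\lambda$, with $C_{ij}=\operatorname{diag}(c_1^{ij},\dots,c_r^{ij})$, put
$$z_j=\frac{\hat\omega_j}{\lambda-1+\hat\omega_j},\qquad G_{ij}(\lambda)=C_{ij}+z_j(I-C_{ij})\mathbf 1w_j^T.\tag{2.3}$$
These matrices do not depend on $A$ or on $k$.

## 3. Main results

Four lemmas prepare the theorems. They concern the system
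$$(I_r\otimes A_{ii})Y_i=-\sum_{j:(i,j)\in\mathcal P}(G_{ij}\otimes A_{ij})Y_j,\qquad i=1,\dots,m,\tag{3.1}$$
where $Y_i$ consists of $r$ vectors $y_{1,i},\dots,y_{r,i}\in\mathbb C^k$. The first is a variant of [11, Lemma 3.1].

**Lemma 3.1.** *Let all $M_s$ be nonsingular. An admissible $\lambda$ is an eigenvalue of $\mathcal L$ if and only if (3.1) with $G=G(\lambda)$ has a nonzero solution.*

*Proof.* The equations $M_sy_s=N_sx$ read
$$A_{ii}y_{s,i}=-\sum_{j\ne i}A_{ij}\big(c_s^{ij}y_{s,j}+(1-c_s^{ij})x_j\big).$$
When they hold, $\mathcal Lx=\sum_sE_s((1-\omega_s)x+\omega_sy_s)$. Hence $\mathcal Lx=\lambda x$ is equivalent to $x_j=z_j\sum_s(w_j)_sy_{s,j}$ for all $j$. Eliminating $x$ gives (3.1). Under these relations, $x=0$ if and only if all $y_s=0$. ∎

For $r=1$, the next proof is essentially the known positivity argument for one splitting; compare [6] and [12, Lemmas 3.10 and 3.11].

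**Lemma 3.2.** *If $A\in\mathcal B(\theta)$ and (3.1) has a nonzero solution for a family $G$, then $\theta\kappa(G)\ge1$. In particular, $A$ and all $M_s$ are nonsingular if $\theta<1$.*

*Proof.* Choose any $H_i>0$, and let $t$ be the corresponding maximum in Definition 2.3. Put $\beta_i=v_i/u_i$ and define $a_{ij},b_{ij}\ge0$ by
$$a_{ij}^2=Y_i^H(H_i\otimes|A_{ij}^H|)Y_i,\qquad b_{ij}^2=Y_j^H(H_j\otimes|A_{ij}|)Y_j.$$
By (2.1), $|Y_i^H(H_iG_{ij}\otimes A_{ij})Y_j|\le ta_{ij}b_{ij}$. Using (3.1), the arithmetic–geometric mean inequality and (2.2), we obtain
$$\Phi:=\sum_i\beta_iY_i^H(H_i\otimes A_{ii})Y_i\le t\sum_{\mathcal P}\beta_ia_{ij}b_{ij}\le\frac t2\sum_{\mathcal P}\Big(\beta_i\frac{u_j}{u_i}a_{ij}^2+\beta_j\frac{v_i}{v_j}b_{ij}^2\Big)\le t\theta\Phi.$$
Since $\Phi>0$, we have $t\theta\ge1$.

A null vector of $A$ or $M_s$ solves (3.1) with $1\times1$ matrices $G_{ij}\in[0,1]$, for which $\kappa(G)\le1$. This proves the last claim. ∎

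The converse below is an instance of the principle that a structured singular value equals its scaling bound when noncommuting perturbations are allowed. See Ball, Groenewald and ter Horst [1], and the related similarity theory in [9]. We prove the particular form we need.

**Lemma 3.3.** *For a family $G$ and $t>0$, the following are equivalent.*

(a) *$\kappa(G)\ge t$.*

(b) *There are $X_{ij}\ge0$, $(i,j)\in\mathcal P$, not all zero, with*
$$\sum_jG_{ij}X_{ij}G_{ij}^H\ge t^2\sum_lX_{li}\qquad\text{for all }i.\tag{3.2}$$

(c) *For some $k$ there are a unitary $W$ and orthogonal projections $P_{ij}$ with mutually orthogonal ranges such that (3.1) has a nonzero solution for*
$$A_{ii}=I_k,\qquad A_{ij}=-t^{-1}P_{ij}W\quad((i,j)\in\mathcal P).\tag{3.3}$$

*Every matrix of the form (3.3) belongs to $\mathcal B(1/t)$.*

*Proof.* In (3.3) we have $|A_{ij}^H|=t^{-1}P_{ij}$ and $|A_{ij}|=t^{-1}W^HP_{ij}W$. Thus $A\in\mathcal B(1/t)$ with $u_i=v_i=1$, and Lemma 3.2 gives (c)⇒(a).

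Assume (a). Consider the real linear map on Hermitian tuples
$$(H_i)_i\mapsto\big((t^2H_j-G_{ij}^HH_iG_{ij})_{(i,j)\in\mathcal P},\ (H_i)_i\big).$$
Its range misses the open cone of positive definite tuples. By separation, the range is orthogonal to a nonzero positive semidefinite tuple $((X_{ij}),(Z_i))$. This means
$$\sum_jG_{ij}X_{ij}G_{ij}^H=t^2\sum_lX_{li}+Z_i.$$
If all $X_{ij}$ vanished, so would all $Z_i$. Hence (b) holds.

Assume (b). Divide $n=r|\mathcal P|$ coordinates into groups of size $r$ indexed by $\mathcal P$, with coordinate projections $P_{ij}$. Let $F_{ij}\in\mathbb C^{r\times n}$ have $X_{ij}^{1/2}$ in its own group of columns and zeros elsewhere. Set
$$R_i=t^{-1}\sum_jG_{ij}F_{ij},\qquad F_i=\sum_lF_{li},$$
and stack these matrices vertically to form $R$ and $F\neq0$.

Both $RR^H$ and $FF^H$ are block diagonal, and (3.2) says that $FF^H\le RR^H$. By Douglas' lemma [2], this inequality implies $F=RV$ for some $V$ with $\|V\|\le1$. Therefore $R\ne0$, $F_{ij}=R_jVP_{ij}$, and
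$$R_i=t^{-1}\sum_jG_{ij}R_jVP_{ij}.$$
The transposed rows of $R_i$, taken as $y_{s,i}$, thus solve (3.1) for $A_{ii}=I$ and $A_{ij}=-t^{-1}P_{ij}V^T$.

The contraction $V^T$ is the upper left block of a unitary $W$ of order $2n$. Padding the projections and the vectors with zeros gives (c). ∎

The blocks in (3.3) need not be Hermitian. Passing to a larger pattern makes them so.

**Lemma 3.4.** *Let $0<\theta<1$, and let a basic scheme satisfy $\theta\kappa(G(\lambda_0))>1$ for some $|\lambda_0|=1$. Then there are a real generalized $M$-matrix $A$, with identity diagonal blocks and $A,A^T\in\mathcal R(\theta)$, and a basic scheme with the same $r$ and the same set of vectors $w_j$, for which $\rho(\mathcal L)>1$.*

*Proof.* Apply Lemma 3.3(c) with $t=\kappa(G(\lambda_0))$. The block matrix $[G_{ij}(\lambda)\otimes P_{ij}W]$, with zero blocks outside $\mathcal P$, has the eigenvalue $t$ at $\lambda=\lambda_0$. For some nearby $\lambda$ with $|\lambda|>1$ it therefore has an eigenvalue $\nu$ with $|\nu|>1/\theta$. Lemma 3.2, applied to $A_{ii}=I$ and $A_{ij}=-\nu^{-1}P_{ij}W$, gives $\kappa(G(\lambda))>1/\theta$.

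Lemmas 3.3 and 3.1 now provide a new matrix (3.3), with $t=1/\theta$, for which $\rho(\mathcal L)>1$. This inequality survives when the eigenvalues of $W$ are moved to sufficiently close roots of unity. So we may assume $W^L=I$ for some $L$.

Define $\tilde A$ on the indices $(i,\ell)$, $\ell\in\mathbb Z_L$, with identity diagonal blocks and
$$\tilde A_{(i,\ell),(j,\ell+1)}=-\theta W^\ell P_{ij}W^{-\ell}\qquad((i,j)\in\mathcal P).$$
These blocks are negative semidefinite. Their absolute values sum to at most $\theta I$ in each block row and each block column.

Give the displayed block the coefficients $c_s^{ij}$, and give $(i,\ell)$ the weights $e_s^i$. The injection $x\mapsto(W^\ell x_i)_{(i,\ell)}$ intertwines $A,M_s,E_s$ with their new counterparts. Hence every eigenvalue of $\mathcal L$ is retained.

Finally, replace each block $Z$ by $\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}$, with real and imaginary parts taken entrywise. One fixed unitary similarity takes this matrix to $Z\oplus\overline Z$, so all the required properties persist. ∎

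The first theorem is the sharp replacement for [11, Theorems 3.3 and 3.5] in their own class of matrices.

**Theorem 3.5.** *Let $A\in\mathcal R(\theta)$ and $q=\theta\sqrt{\sigma(A)}<1$. For every scheme, $A$ and all $M_s$ are nonsingular and*
$$\rho(\mathcal L)\le\max_j\big(|1-\hat\omega_j|+q\hat\omega_j\big).\tag{3.4}$$
*In particular, (1.2) converges if $\hat\omega_j<2/(1+q)$ for all $j$.*

*Conversely, let $k\ge2$, $\sigma\ge k$, $0<\theta<1$ and $1<\eta<\sqrt\sigma$. There is a real generalized $M$-matrix $A\in\mathcal R(\theta)$, with block size $k$ and $\sigma(A)\le\sigma$, whose block Jacobi matrix has the eigenvalue $\theta\eta$.*

*Proof.* Fix $K>0$, put $\|b\|_K^2=b^HKb$, and let $\sigma_K$ be the maximum in the definition of $\sigma(A)$. Suppose that $A_{ii}a=-\sum_{j\neq i}A_{ij}b_j$ with $\|b_j\|_K\le u_j$. Then $b_j^H|A_{ij}|b_j\le u_j^2\operatorname{tr}(K^{-1}|A_{ij}|)$. By (2.1) and the Cauchy–Schwarz inequality,
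$$a^HA_{ii}a\le\sum_{j\ne i}u_j\big(a^H|A_{ij}|a\big)^{1/2}\big(\operatorname{tr}K^{-1}|A_{ij}|\big)^{1/2}\le\theta u_i\big(a^HA_{ii}a\big)^{1/2}\big(\operatorname{tr}K^{-1}A_{ii}\big)^{1/2}.$$
Since $a^HA_{ii}a\ge\lambda_{\min}(K^{-1}A_{ii})\|a\|_K^2$, it follows that $\|a\|_K\le\theta\sqrt{\sigma_K}\,u_i$.

Apply this to a nonzero solution of (3.1), at a pair $(s,i)$ maximizing $\|y_{s,i}\|_K/u_i$. Taking the infimum over $K$ gives
$$1\le q\max_{\mathcal P}\|G_{ij}\|_\infty,$$
where $\|\cdot\|_\infty$ is the maximum row sum norm. Nonsingularity follows as in Lemma 3.2. For an admissible eigenvalue $\lambda$, Lemma 3.1 yields
$$1\le q\max\{1,|z_1|,\dots,|z_m|\}.\tag{3.5}$$
Since $q<1$, we get $|\lambda-1+\hat\omega_j|\le q\hat\omega_j$ for some $j$. This holds trivially for inadmissible $\lambda$, and (3.4) follows.

For the converse, choose unit vectors $x_1,\dots,x_m\in\mathbb R^k$ such that every unit vector has inner product at least $\eta/\sqrt\sigma$ with one of them. Set
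$$A_{ii}=x_ix_i^T+\frac{\sigma-1}{k-1}(I-x_ix_i^T).$$
This matrix has trace $\sigma$ and least eigenvalue $1$, so $\sigma(A)\le\sigma$.

For fixed $i$, take an orthonormal basis $f_1,\dots,f_k$ with $f_l^Tx_i=k^{-1/2}$, and put $b_l=A_{ii}^{1/2}f_l$. Then
$$\sum_lb_lb_l^T=A_{ii},\qquad b_l^Tx_i=k^{-1/2},\qquad\|b_l\|^2=\sigma/k.$$
Choose $j(l)$ with $b_l^Tx_{j(l)}\ge\eta/\sqrt k$. Necessarily $j(l)\ne i$. For $j\ne i$ define
$$A_{ij}=-\theta\sum_{l:\,j(l)=j}\frac{\eta}{\sqrt k\,b_l^Tx_j}\,b_lb_l^T.$$
The fractions lie in $(0,1]$, so $A$ is a generalized $M$-matrix in $\mathcal R(\theta)$. Moreover,
$$-\sum_{j\ne i}A_{ij}x_j=\theta\eta k^{-1/2}\sum_lb_l=\theta\eta A_{ii}x_i.\qquad∎$$

Reversing the signs of the off-diagonal blocks gives the eigenvalue $-\theta\eta$. So for a common parameter $\omega$, neither the bound (3.4) nor the constant $2/(1+q)$ can be improved. For $k=1$ we have $\sigma(A)=1$ and recover the familiar range for $H$-matrices [4].

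We turn to the classes $\mathcal B(\theta)$, where neither $k$ nor $\sigma(A)$ enters.

**Theorem 3.6.** *Fix $0<\theta<1$ and a scheme with all $\hat\omega_j<2$. Let $A$ range over the matrices in $\mathcal B(\theta)$ with pattern $\mathcal P$ and arbitrary block size.*

(i) *An admissible $\lambda$ is an eigenvalue of $\mathcal L$ for some such $A$ if and only if $\theta\kappa(G(\lambda))\ge1$.*

(ii) *The method converges for every such $A$ if and only if, for each $|\lambda|=1$, there are $r\times r$ matrices $H_i>0$ with*
$$\theta^2G_{ij}(\lambda)^HH_i\,G_{ij}(\lambda)<H_j\qquad((i,j)\in\mathcal P).$$

*Proof.* Part (i) follows from Lemmas 3.1–3.3 with $t=1/\theta$.

Every $\lambda$ on the unit circle is admissible, and the condition in (ii) says that $\theta\kappa(G(\lambda))<1$ there. By (i), it is necessary.

Conversely, assume the condition and multiply the off-diagonal blocks of $A$ by $\tau\in[0,1]$. The matrix stays in $\mathcal B(\theta)$, so $\mathcal L$ is continuous in $\tau$ and never has an eigenvalue on the unit circle. At $\tau=0$ its eigenvalues are $1-\hat\omega_j\in(-1,1)$. Hence $\rho(\mathcal L)<1$ at $\tau=1$. ∎

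Explicit choices of the $H_i$ give bounds valid for all patterns. Let
$$h_r=\tfrac12\big(1+\sqrt{4r-3}\big),\qquad\text{so that}\quad h_r^2=h_r+r-1.$$

**Theorem 3.7.** *Let $A\in\mathcal B(\theta)$. For a scheme with $r$ splittings put $q=\theta\sqrt{h_r}$. If the weights are scalar, one may instead put $q=2\theta/\sqrt3$, whatever $r$ is. If $q<1$, then (3.4) holds, and (1.2) converges whenever all $\hat\omega_j<2/(1+q)$.*

*Proof.* Let $G^0_{ij}=C_{ij}+(I-C_{ij})\mathbf 1w_j^T$. We find diagonal matrices $H_j>0$ with
$$(G_{ij}^0y)^HH_i(G^0_{ij}y)\le(q/\theta)^2\,y^HH_jy\qquad(y\in\mathbb C^r).\tag{3.6}$$
The entries of $G_{ij}(\lambda)$ are bounded in modulus by those of $\max\{1,|z_j|\}G_{ij}^0$. Thus (3.6) and Lemmas 3.1 and 3.2 give (3.5), and hence (3.4).

The left side of (3.6) is convex in $C_{ij}$. We may therefore assume that $C_{ij}$ is the coordinate projection onto a set $S\subset\{1,\dots,r\}$.

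*Arbitrary weights.* Take $H_j=I+(h_r-1)\operatorname{diag}(w_j)$. Then $H_j\le h_rI$ and $\operatorname{tr}H_j=h_r^2$. For fixed $H_i$, the left side of (3.6) is convex in $w_j$ and the right side is affine in $w_j$. So assume $w_j=\delta_t$. The $s$th entry of $G_{ij}^0y$ is then $y_s$ or $y_t$, and the left side is at most
$$h_r\sum_{s\ne t}|y_s|^2+h_r^2|y_t|^2=h_r\,y^HH_jy.$$

*Scalar weights.* Discard the splittings of weight zero. All $w_j$ then equal one positive probability vector $(\pi_s)$. Take $H_j=\operatorname{diag}(\pi_s)$ and put
$$p=\sum_{s\notin S}\pi_s,\qquad a=\sum_{s\in S}\pi_s|y_s|^2,\qquad b=\sum_{s\notin S}\pi_s|y_s|^2.$$
The left side of (3.6) equals $a+p|\sum_s\pi_sy_s|^2$. By the Cauchy–Schwarz inequality,
$$p\Big|\sum_s\pi_sy_s\Big|^2\le p\Big(3(1-p)+\frac34p\Big)\frac{a+4b}3=\Big(1-\big(1-\tfrac32p\big)^2\Big)\frac{a+4b}3\le\frac{a+4b}3.$$
The left side is therefore at most $\frac43(a+b)$. ∎

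Let $\theta_r$ be the supremum of those $\theta\in(0,1)$ for which every basic scheme with $r$ splittings converges for every $A\in\mathcal B(\theta)$, with $k$ and $m$ arbitrary. Define $\theta_r^{\rm sc}$ likewise for scalar weights.

**Theorem 3.8.** *The thresholds satisfy*
$$\theta_r^{\rm sc}=\frac{\sqrt3}2\quad(r\ge3),\qquad\theta_r=h_r^{-1/2}\quad(r\le4),$$
$$(r/4)^{1/4}\le\theta_r^{-1}\le(r/4)^{1/4}+4\quad(r\ge1).$$
*They do not change if $A$ is restricted to real generalized $M$-matrices with identity diagonal blocks and $A,A^T\in\mathcal R(\theta)$.*

*Proof.* If $\theta<1$ exceeds one of the thresholds, apply Theorem 3.6 to a slightly smaller factor. This gives a scheme with $\theta\kappa(G(\lambda_0))>1$ for some $|\lambda_0|=1$, and Lemma 3.4 proves the last assertion. Theorem 3.7 gives $\theta_r^{\rm sc}\ge\sqrt3/2$ and $\theta_r\ge h_r^{-1/2}$.

By Lemma 3.3 and Theorem 3.6, a nonzero solution of (3.2) for a basic scheme, with $|\lambda|=1$, bounds the corresponding threshold above by $1/t$. We may construct it on a directed graph with loops and multiple arcs. Indeed, number the arcs $1,\dots,n$, and replace the $p$th arc $(a,b)$ by the pairs $((a,\ell),(b,\ell+p))$, $\ell\in\mathbb Z_{n+1}$, keeping all data. This removes loops and repetitions and preserves (3.2). We call the two sums in (3.2) the outgoing and the incoming sum.

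*Step 1: scalar weights.* Let $r=3$, $w=\frac13\mathbf 1$ and $z=1/\lambda=e^{\mathrm i\pi/3}$. Take one vertex with three loops. Loop $s$ carries $C=\Delta_s$ and $X=f_sf_s^T$, where $f_s=\mathbf 1+3\delta_s$. Its matrix $G_s$ satisfies
$$G_sf_s=4\delta_s+2z(\mathbf 1-\delta_s).$$
The incoming sum is $9(I+\mathbf 1\mathbf 1^T)$. The outgoing sum has diagonal entries $24$ and off-diagonal entries $16\operatorname{Re}z+4=12$. Hence (3.2) holds with $t^2=4/3$. For $r>3$, repeat one splitting and divide its weight among the copies.

*Step 2: arbitrary weights.* Let $\lambda=-1$, and take vertices $a=1,\dots,r$ with $w_a=\delta_a$. For each $a\ne b$, include an arc $(a,b)$ with $C=I$ and $X=t^{-2}\Delta_a$. At $a$, these arcs contribute $(r-1)t^{-2}\Delta_a$ to the outgoing sum and $t^{-2}(I-\Delta_a)$ to the incoming sum.

Suppose that further arcs contribute, at each $a$, at least $I$ to the outgoing sum and at most $\gamma\Delta_a$ to the incoming sum. Then (3.2) holds provided that
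$$1+(r-1)t^{-2}\ge\gamma t^2.\tag{3.7}$$

For $r\le4$, add for all $a,b$ an arc $(a,b)$ with $C=\Delta_b$ and $X=\frac14\Delta_b$. Add also a loop at each $a$ with $C=0$ and $X=\frac{4-r}4\Delta_a$. The incoming contribution is $\Delta_a$, and the outgoing one is
$$\frac14\sum_b(2\delta_b-\mathbf 1)(2\delta_b-\mathbf 1)^T+\frac{4-r}4\mathbf 1\mathbf 1^T=I.$$
So $\gamma=1$, and (3.7) holds with $t^2=h_r$.

For $r\ge5$, add instead an arc $(a,b)$ for each $a$, each nonempty $S\subset\{1,\dots,r\}$ and each $b\in S$. It carries
$$C=I-\operatorname{diag}(\mathbf 1_S),\qquad X=2^{2-r}|S|^{-1}\Delta_b,$$
where $\mathbf 1_S$ is the indicator vector of $S$. Here $G\delta_b=-\mathbf 1_S$, so the outgoing contribution is $2^{2-r}\sum_S\mathbf 1_S\mathbf 1_S^T=I+\mathbf 1\mathbf 1^T$. The incoming contribution at $a$ is $2^{2-r}(2^r-1)\Delta_a\le4\Delta_a$. Now (3.7) holds with $\gamma=4$ and $t^2=\sqrt r/2\ge1$. This proves $\theta_r^{-1}\ge(r/4)^{1/4}$, an inequality that is trivial for $r\le4$.

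*Step 3: the upper bound for $\theta_r^{-1}$.* Consider any basic scheme. Let $z=1/\lambda$ with $|z|=1$, and put $\alpha=(r/4)^{1/4}$. At index $j$, write
$$y=a\mathbf 1+v,\qquad\mathbf 1^Tv=0,\qquad d=zw_j^Ty-a,$$
and define $H_j>0$ by $y^HH_jy=\|v\|^2+\alpha^2|d|^2+\alpha^2|a|^2$. With $g=(I-C_{ij})\mathbf 1\in[0,1]^r$, we have
$$y':=G_{ij}(\lambda)y=a\mathbf 1+C_{ij}v+dg.$$
Let $a',v',d'$ be the corresponding quantities for $y'$ at index $i$. Since $\|g-\frac12\mathbf 1\|\le\sqrt r/2=\alpha^2$,
$$\|v'\|\le\|v\|+\alpha^2|d|,\qquad|a'|\le|a|+r^{-1/2}\|v\|+|d|,\qquad|d'|\le|a|+\|v\|+|d|+|a'|.$$
In the coordinates $(\|v\|,\alpha|d|,\alpha|a|)$, the map is thus dominated by
$$\begin{bmatrix}0&\alpha&0\\ \alpha&0&0\\0&0&0\end{bmatrix}+\begin{bmatrix}1&0&0\\ \varepsilon&2&2\\ \varepsilon&1&1\end{bmatrix},\qquad\varepsilon=\frac{\alpha}{\sqrt r}\le\frac1{\sqrt2}.$$
The first term has norm $\alpha$, and the second has Frobenius norm at most $\sqrt{12}$. Hence $\kappa(G(\lambda))<\alpha+4$, and Theorem 3.6 completes the proof. ∎

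In particular, $\theta_1=1$, $\theta_2\approx0.786$, $\theta_3\approx0.707$ and $\theta_4\approx0.659$. For $A\in\mathcal B(\theta)$ with $\theta<1$, Theorem 3.7 with $r=1$ gives $\rho(M_s^{-1}N_s)\le\theta$ for each splitting separately. The divergence in Theorem 3.8 is therefore caused by combining the splittings.

## 4. Applications to matrices arising from partial differential equations

The model matrices of [11, Section 4] are
$$M=\operatorname{tridiag}(-I\otimes B^+,\ T,\ -I\otimes B^-),\qquad T=\operatorname{tridiag}(-A^+,\ D,\ -A^-).\tag{4.1}$$
Here $A^\pm,B^\pm\ge0$ have order $k$, and $D=A^++A^-+B^++B^-$. The matrices $A^+-A^-$ and $B^+-B^-$ have no common nonzero null vector. Each copy of $T$ represents one grid line. An implicit time step of length $1/\delta$ replaces $M$ by $M+\delta I$.

**Theorem 4.1.** *Let $A=M+\delta I$ with $\delta>0$, and put $\nu=\|D\|/\delta$. For any scheme let*
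$$q=\frac{\nu}{1+\nu}\sqrt{\min\{k,h_r\}}.$$
*For scalar weights, $4/3$ may be included in the minimum. If $q<1$, then (3.4) holds. In particular, every scheme with scalar weights and $0<\omega_s\le1$ converges if $\nu<3+2\sqrt3$, on every grid and for all $k$ and $r$.*

*Proof.* With $\theta=\nu/(1+\nu)$ we have $D\le\theta(D+\delta I)$, so $A,A^H\in\mathcal R(\theta)$. Also $\sigma(A)=k$. Apply Theorems 3.5 and 3.7. ∎

For $\delta=0$, [11, Theorem 4.1] asserts convergence whenever each $M_s$ is block diagonal with respect to the grid lines and uses the same splitting of $T$ on every line. This is also the case $\gamma_s=0$, $\omega_s=1$ of [11, Theorem 4.2]. The assertion fails despite the special structure.

**Theorem 4.2.** *For any number of grid lines, there are a real matrix (4.1) with $k=6$, $A^+A^-=0$, $B^+>0$, $B^-=0$, and a basic scheme of six such line splittings, for which $\rho(\mathcal L)>1$.*

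*Proof.* We use the same weights on every line. Since $B^-=0$, the iteration matrix is block triangular, so it suffices to treat $T$. Since $B^+>0$, we have $T\in\mathcal B(\theta)$ for some $\theta<1$, and all its $M_s$ are nonsingular. We first take $k=3$ and postpone the condition $A^+A^-=0$.

*Step 1: the coefficients.* We prescribe two solvents of the quadratic matrix equation belonging to $T$, an idea from the theory of overdamped pencils [5]. For real symmetric $U,V$ with $0<U,V<I$, put
$$A^-=(V^{-1}-U)^{-1},\qquad A^+=V^{-1}A^-U=(U^{-1}-V)^{-1},\qquad D=V^{-1}A^-+A^-U.$$
Then $A^\pm>0$, and
$$B^+:=D-A^+-A^-=(V^{-1}-I)A^-(I-U)=\big[(I-U)^{-1}+(V^{-1}-I)^{-1}\big]^{-1}>0.$$
In particular, $D$ is symmetric. The formulas for $A^+$ and $D$, together with their transposes, show that $Z=U$ and $Z=V^{-1}$ solve $A^-Z^2-DZ+A^+=0$.

Number the points of the line by $-N<i<N$, and put $x_{\pm N}=0$. To an interval $(a,b)$ associate the splitting that retains the off-diagonal blocks with $a<i,j<b$. Inside the interval, $M_s^{-1}N_sx$ solves the homogeneous recurrence with boundary values $x_a,x_b$. Its entries there are
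$$U^{i-a}\phi+V^{b-i}\psi,\qquad\text{where}\quad\phi+V^{b-a}\psi=x_a,\quad U^{b-a}\phi+\psi=x_b.\tag{4.2}$$
The last two equations are uniquely solvable because $\|U\|,\|V\|<1$.

*Step 2: the scheme.* Let $n\ge3$ and $N=n^3$. Each point gives weight one to the following splitting.

| point | $-n$ | $0$ | $1$ | $2$ | $n$ | all others |
|---|---|---|---|---|---|---|
| interval | $(-N,0)$ | $(-n,n)$ | $(-N,2)$ | $(0,N)$ | $(1,N)$ | $(-N,N)$ |

The entries of $\mathcal Lx$ vanish at all the other points. So the nonzero eigenvalues of $\mathcal L$ are those of a $15\times15$ matrix acting on $x_{-n},x_0,x_1,x_2,x_n$.

Let $c=0.98$ and $d=\sqrt{1-c^2}$, and take the unit column vectors
$$f_0=(1,0,0)^T,\quad f_1=\tfrac12(0,\sqrt3,1)^T,\quad g_0=(c,d,0)^T,\quad g_1=\tfrac12(-d,c,\sqrt3)^T.$$
Since $f_0\perp f_1$, the projections $U_0=f_0f_0^T$ and $U_1=I-f_1f_1^T$ satisfy $U_0\le U_1$. Set
$$U=(1-n^{-2})U_0+(1-n^{-1/2})(U_1-U_0)+n^{-1}(I-U_1).$$
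Define $V_0,V_1,V$ from $g_0,g_1$ in the same way.

*Step 3: the limit $n\to\infty$.* We have $U^p\to U_1$ for $p=1,2$, $U^p\to U_0$ for $n-1\le p\le2n$, and $U^p\to0$ for $p\ge N-n$. The same holds for $V$. Since $\|U_0V_0\|=c<1$, the equations for $\phi,\psi$ in (4.2) remain uniquely solvable in the limit. The $15\times15$ matrix therefore tends to a map $x\mapsto x'$ with
$$x'_{-n}=V_0x_0,\qquad x_2'=U_1x_0,\qquad x_1'=V_1x_2,\qquad x_n'=U_0x_1.\tag{4.3}$$
The remaining entry $x_0'=U_0\phi+V_0\psi$ is the vector of $\operatorname{span}\{f_0,g_0\}$ determined by
$$f_0^Tx_0'=f_0^Tx_{-n},\qquad g_0^Tx_0'=g_0^Tx_n.\tag{4.4}$$

For $\xi$ in this span, write $f_0^TV_1U_1\xi=\alpha f_0^T\xi+\beta g_0^T\xi$. The vector $\xi=(1,-c/d,0)^T$ satisfies $f_0^T\xi=1$, $g_0^T\xi=0$ and $U_1\xi=(1,-\frac c{4d},\frac{\sqrt3c}{4d})^T$. This gives
$$\alpha=\tfrac34+\tfrac3{16}c(1+c),\qquad c^2\alpha>1.06.$$
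The roots of $\lambda^6-c\beta\lambda^2-c^2\alpha$ have a product of modulus $c^2\alpha$, so one of them satisfies $|\lambda|>1$.

Choose $x_0$ in the span with $f_0^Tx_0=c$ and $g_0^Tx_0=\lambda^2$. Define the other four entries by (4.3) and $x_i'=\lambda x_i$. Then (4.4) gives
$$f_0^Tx_0'=\lambda c,\qquad g_0^Tx_0'=\lambda^{-3}(c^2\alpha+c\beta\lambda^2)=\lambda^3.$$
Thus $x_0'=\lambda x_0$, and $\lambda$ is an eigenvalue of the limit map. Consequently $\rho(\mathcal L)>1$ for large $n$. Fix such an $n$.

*Step 4: the condition $A^+A^-=0$.* Let $S_\varepsilon=\begin{bmatrix}I&I\\0&\varepsilon I\end{bmatrix}$, and replace $A^+,A^-,B^+$ by the $6\times6$ matrices
$$S_\varepsilon(A^+\oplus0)S_\varepsilon^T,\qquad S_\varepsilon(0\oplus A^-)S_\varepsilon^T,\qquad B^+\oplus I.$$
At $\varepsilon=0$ the previous problem is a direct summand, so $\rho(\mathcal L)>1$ for small $\varepsilon>0$. Congruence of all blocks by $S_\varepsilon^{-1}$ changes $\mathcal L$ by a similarity. It turns the first two matrices into $A^+\oplus0$ and $0\oplus A^-$, whose product is zero, and keeps the third positive definite. ∎

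## 5. Examples

Both examples can be checked by hand.

**Example 5.1.** For $0<\theta<1$ and $t>0$, take $m=k=2$ and
$$A=\left[\begin{array}{cc|cc}t^2+1&-t&-\theta&0\\-t&1&0&0\\ \hline0&0&1&-t\\0&-\theta&-t&t^2+1\end{array}\right].$$
Since $A_{11}\ge\operatorname{diag}(1,0)$ and $A_{22}\ge\operatorname{diag}(0,1)$, this is a generalized $M$-matrix in $\mathcal R(\theta)$. Its block Jacobi matrix has rank two, with eigenvectors $(1,t,\pm t,\pm1)^T$ for the eigenvalues $\pm\theta t$.

For $t>1/\theta$, the matrix $A$ is nonsingular and the block Jacobi method, a basic scheme with $r=1$, diverges. Thus no positive bound on $\theta$ alone can repair [11, Theorem 3.3].

**Example 5.2.** Let $k=r=3$, $\Pi=\frac13\mathbf 1\mathbf 1^T$ and
$$W=e^{-\mathrm i\pi/6}\Pi+e^{\mathrm i\pi/6}(I-\Pi).$$
On the $36$ indices $(a,\ell)\in\mathbb Z_3\times\mathbb Z_{12}$, take identity diagonal blocks and, for $0<\theta<1$,
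$$A_{(a,\ell),(a+s,\ell+1)}=-\theta W^\ell\Delta_sW^{-\ell},\qquad s=1,2,3.$$
Then $A$ and $A^H$ are generalized $M$-matrices in $\mathcal R(\theta)$. Consider the basic scheme in which $M_s$ retains the blocks with label $s$ and $E_s=I/3$.

Dominance measured by the spectral norms of the blocks requires $\theta<1/3$. Theorem 3.5 gives convergence for $\theta<1/\sqrt3$, and Theorem 3.7 gives it for $\theta<\sqrt3/2$.

At $\theta=\sqrt3/2$ convergence fails. Let $G_s$ and $f_s$ be as in Step 1 of the proof of Theorem 3.8, and put
$$R=\theta\,[G_1f_1,\ G_2f_2,\ G_3f_3]=6e^{\mathrm i\pi/6}\Pi+3e^{-\mathrm i\pi/6}(I-\Pi).$$
Then $RW=[f_1,f_2,f_3]$, so $R=\theta\sum_sG_sRW\Delta_s$. Since $W=W^T$ and $W^{12}=I$, the transposed rows of $RW^\ell$, placed at $(a,\ell)$, solve (3.1). Hence $e^{-\mathrm i\pi/3}$ is an eigenvalue of $\mathcal L$.

## 6. Conclusions

The generalized $H$-matrix property alone does not make multisplitting block methods converge, even for the Euler model matrices. Under row dominance, $\theta\sqrt{\sigma(A)}<1$ suffices for the unrelaxed method, and the constant is optimal. Under combined row and column dominance, linear matrix inequalities with blocks of order $r$ decide whether a scheme with $\hat\omega_j<2$ converges for all matrices of a given pattern and factor. For basic schemes they yield the threshold $\sqrt3/2$ for scalar weights and $r\ge3$, and a threshold asymptotic to $(4/r)^{1/4}$ for arbitrary weights. The exact values of $\theta_2^{\rm sc}$ and of $\theta_r$ for $r\ge5$ are not determined here.
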